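# Reproducing a Greedy Rule List under Differential Privacy Takes Doubly Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private (DP) rule list is often judged by how closely it resembles the list that the non-private greedy algorithm builds from the same data. We ask how much data guarantees that the two models make the same predictions. For lists of $K\ge2$ rules and trees of depth $K$, grown with the Gini impurity under a minimum support on about $n$ independent samples, the smallest worst-case disagreement of an $\varepsilon$-DP learner has order
$$\min\{1,\ \varepsilon^{-1}n^{-1/2^{K+1}}\}.$$
The upper and lower bounds match in $n$ and $\varepsilon\le1$, with no logarithmic gap. Noisy counts attain the rate under pure DP, and no approximate DP learner improves on it, even one that knows the distribution. The cause is that each greedy step can square the number of samples affected by a perturbation. The same analysis shows that $(1+o(1))\log_2\log_2 n$ is the depth at which deleting two samples can change half of the predictions.

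## I. Introduction

Rule lists [2] and decision trees [3] are used in sensitive applications because a person can read and audit them. When they are trained with differential privacy [4], an auditor will want to know whether their decisions come from the data or from the added noise. Ly, Ferry, Huguet, Gambs and Aïvodji [1] examine this experimentally for greedy Gini rule lists. They compare the important features of private and non-private lists, and attribute the agreement they observe to the two algorithms tending to select the same rules. This suggests a question: how many samples make such agreement possible for every distribution?

Existing guarantees for private trees [6] and decision lists [7] bound the classification error, which is a different quantity. Closest to our question, Mangold et al. [8] compare private and non-private minimizers of strongly convex objectives. Their parameters are at distance $\tilde O(1/(\varepsilon n))$ in fixed dimension, and the effect on predictions is controlled through margins. Kulynych et al. [9] study disagreement between repeated private trainings. Greedy trees have long been known to be unstable [10], [11]. One can certify their predictions on a given dataset [12], randomize the learner to lower its average sensitivity [13], or prove that their accuracy tolerates corruption [14]. To our knowledge, no distribution-free rate was known for the agreement of a greedy model with a private one, or with one trained after adversarial deletions.

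We determine this rate. Two rules that differ on $s$ samples have scores whose difference fluctuates by about $\sqrt s$. A perturbation of $t$ samples can therefore decide between rules that differ on $t^2$ samples. For one split, this is the scaling familiar from cube-root asymptotics [15]. We show that it compounds, since those $t^2$ samples perturb the next step, and that no distribution amplifies a perturbation faster.

Section II fixes the setting and Section III describes the greedy algorithm. Section IV gives the main theorems, Section V derives their consequences, and Section VI discusses their limits. The longer proofs are in the appendices.

## II. Background

### A. Rule Lists and Decision Trees

A sample is a pair $(x,y)\in X\times\{0,1\}$, where $X$ is finite. We identify a rule with the subset of $X$ that it captures. The rule set $\mathcal R$ is public, has $m$ elements and is closed under complement.

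Each node of a decision tree has a *region* $V\subseteq X$. Splitting it with a rule $r$ creates the regions $V\cap r$ and $V\setminus r$. In a tree of depth $K$, every node of depth less than $K$ is *splittable*. In a list of $K$ rules followed by a default prediction, a splittable node must also be reached without ever taking a captured side. All three theorems cover both models.

### B. Differential Privacy

Let $\|D-D'\|_1$ be the number of insertions and deletions separating two datasets. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in S)+\delta$$
for all $S$ whenever $\|D-D'\|_1\le1$. Appendix A lists the standard facts that we use.

### C. Sampling Model and Disagreement

Since neighbouring datasets have different sizes, we let the size be random. The dataset $D$ consists of a Poisson($n$) number of independent samples from a distribution $\mu$, where $n$ is public. The number $N(E)$ of samples in a set $E$ is then Poisson with mean $\nu(E)=n\mu(E)$, which we call the *mass* of $E$. Counts of disjoint sets are independent.

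For $V\subseteq X$, we write $N_y(V)=N(V\times\{y\})$, and otherwise identify $V$ with $V\times\{0,1\}$. The *disagreement* of two classifiers is
$$\mathrm{dis}(f,f')=\mu\{x:f(x)\ne f'(x)\}.$$

## III. Building Blocks

### A. A Signed Form of the Gini Impurity

The *table* of a rule $r$ in a region $V$ is
$$\tau(V,r)=(a,b,c,d)=\big(N_1(V\cap r),\,N_0(V\cap r),\,N_1(V\setminus r),\,N_0(V\setminus r)\big).$$
Let $g(a,b)=ab/(a+b)$ and $I(r)=g(a,b)+g(c,d)$. The Gini impurity used in [1] is $2I(r)/N(V)$. Expanding gives
$$I(r)=g(a+c,b+d)-\frac{\psi^2}{N(V)},\qquad \psi(a,b,c,d)=\frac{ad-bc}{\sqrt{(a+b)(c+d)}}.$$
We call $\psi$ the *score*. It changes sign when $r$ is complemented. Maximizing it over $\mathcal R$ therefore minimizes the Gini impurity, and breaks the tie between a rule and its complement in favour of the one with the larger share of positive labels.

**Lemma III.1.** *Wherever $a+b$, $c+d$, $a+c$ and $b+d$ are positive, $\psi$ is strictly increasing in $a,d$ and strictly decreasing in $b,c$. For $0<\lambda\le1/2$, consider the convex set*
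$$\mathcal K=\{(a,b,c,d)\in[0,2n]^4:\ a+b,\ c+d,\ a+c,\ b+d\ge\lambda n/8\}.$$
*On $\mathcal K$, the first partial derivatives of $\psi$ have absolute values between $\lambda^2/2048$ and $\lambda^{-O(1)}$. The second ones have absolute values at most $\lambda^{-O(1)}/n$.*

*Proof.* We have
$$\partial_a\psi=\frac{d(a+b)+b(c+d)}{2(a+b)^{3/2}(c+d)^{1/2}},$$
and the numerator is at least $(b+d)\min\{a+b,c+d\}$. The other derivatives follow from $\psi(b,a,d,c)=\psi(c,d,a,b)=-\psi(a,b,c,d)$. For the upper bounds, homogeneity reduces the claim to $n=1$. Each derivative is then a bounded polynomial divided by fixed powers of $a+b$ and $c+d$. ∎

### B. The Greedy Algorithm

We fix a relative minimum support $\lambda\in(0,1/2]$ and impose it on both sides of a split.

**Algorithm 1** (processing a region $V$, starting from $V=X$)

1. If the node is splittable, read $\tau(V,r)$ for every $r\in\mathcal R$. Call $r$ *admissible* if $a+b\ge\lambda n$ and $c+d\ge\lambda n$.
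2. If some admissible rule has a positive score, split with an admissible rule of largest score and process both children.
3. Otherwise, read $N_0(V)$ and $N_1(V)$, and create a leaf labelled according to the larger count.

Remaining ties are broken arbitrarily. We denote the resulting classifier by $f_D$.

### C. Perturbed Runs

A *$t$-run* on $D$ is an execution of Algorithm 1 in which every count read is replaced by a nonnegative number within $t$ of its true value. The errors may be chosen with full knowledge of $D$. In particular, an exact run on any $D'$ with $\|D-D'\|_1\le t$ is a $t$-run on $D$.

## IV. The Cost of Reproducing a Greedy Model Privately

From now on $K\ge2$, and
$$\theta=n^{1/2^{K+1}},\qquad \theta_j=\theta^{2^j}.$$
Thus $\theta_0=\theta$, $\theta_K=\sqrt n$ and $\theta_{K+1}=n$.

### A. Establishing the Stability of the Greedy Algorithm

**Theorem IV.1 (Stability).** *There is $\Gamma=(Km/\lambda)^{O(K)}$ such that the following holds for every $\mu$, every $\mathcal R$ and all $n,t\ge1$. With probability at least $1-\Gamma t/\theta$ over $D$, every $t$-run on $D$ returns a classifier $f$ with*
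$$\mathrm{dis}(f,f_D)\le K2^K/\sqrt n.$$

Appendix B gives the proof. It follows the two runs down a branch and tracks the mass $u_j$ on which their regions may differ after $j$ splits. Growth from $u_{j-1}$ to a much larger $u_j$ requires a near-tie, which has probability about $u_{j-1}/\sqrt{u_j}$ at most. Successive near-ties involve overlapping samples, but each also involves a cell that the earlier ones do not, so their probabilities can be multiplied. Freezing all variables but one in this way is a device from the analysis of winner gaps [16].

### B. A Chain of Near-Ties

We now build a distribution that attains this bound. For a large absolute constant $A$, set
$$S_K=A\sqrt n,\qquad S_j=Aj\sqrt{S_{j+1}}\quad(1\le j<K).$$
The distribution is supported on the following blocks.

| Block | Positive mass | Negative mass |
|---|---|---|
| Bulk $B$ | $n/4$ | $n/4$ |
| Cores $C_j$, $2\le j\le K$ | $(2K-j)n/(8K^2)$ | $0$ |
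| Pockets $P_j^0,P_j^1$, $1\le j<K$ | $S_j$ each | $0$ |
| Mixed block $Q$ | $3S_K$ | $S_K$ |
| Core $C_1$ | the remainder of $n$ | $0$ |

There are $2K$ Boolean attributes. With $P_0^0=P_0^1=\emptyset$ and $\sigma\in\{0,1\}$, they are
$$r_j^\sigma=C_j\cup P_j^\sigma\cup P_{j-1}^{1-\sigma}\quad(j<K),$$
$$r_K^0=C_K\cup P_{K-1}^1,\qquad r_K^1=C_K\cup P_{K-1}^0\cup Q.$$
Each block is thereby a distinct point of $X=\{0,1\}^{2K}$. The rule set consists of the attributes and their negations.

The cores force step $j$ to choose between $r_j^0$ and $r_j^1$. Choosing $r_j^\sigma$ leaves the pocket $P_j^{1-\sigma}$ behind, and this pocket makes $r_{j+1}^\sigma$ win the next step. The last choice decides whether $Q$ reaches the default leaf, where it determines the majority.

**Theorem IV.2 (Instability).** *There are absolute constants $A,n_0,c>0$ such that the following holds for this distribution when $n\ge n_0K^4$ and $\lambda\le1/(10K)$. For every integer $k\ge1$, there is a set $\mathcal D_k$ of datasets, of probability at least $c\min\{1,k/\theta\}$, on which:*

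1. *$1\le N(P_1^1)-N(P_1^0)\le k$ and $f_D=r_1^1\vee\dots\vee r_K^1$, so that $f_D(B)=0$;*
2. *exchanging the counts of $P_1^0$ and $P_1^1$ gives a dataset $\bar D$ with $f_{\bar D}\equiv1$;*
3. *deleting at most $k+1$ suitably chosen samples also makes the greedy classifier identically $1$.*

The proof is in Appendix C. Since $\mu(B)=1/2$, the ratio $t/\theta$ in Theorem IV.1 is optimal for all $t\ge2$.

### C. The Optimal Rate under Differential Privacy

Let `NoisyCounts` be Algorithm 1 with independent Laplace noise of scale $(Km+1)/\varepsilon$ added to each count it reads, negative values being replaced by zero. This approach goes back to [5], and versions of it appear in [1], [6].

**Theorem IV.3 (Optimal disagreement).** *Let $0<\varepsilon\le1$.*

1. *`NoisyCounts` is $(\varepsilon,0)$-DP. For every $\mu$ and $\mathcal R$, its output $f$ satisfies*
$$\mathbb E\,\mathrm{dis}(f,f_D)\le\frac{(Km/\lambda)^{O(K)}}{\varepsilon\,n^{1/2^{K+1}}}.$$
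2. *In the setting of Theorem IV.2, let $f$ be any classifier output by an $(\varepsilon,\delta)$-DP algorithm with $\delta\le\varepsilon/100$. For an absolute constant $c'>0$,*
$$\mathbb E\,\mathrm{dis}(f,f_D)\ge c'\min\Big\{1,\ \frac1{\varepsilon\,n^{1/2^{K+1}}}\Big\}.$$

*Proof.* (1) The regions at one depth are disjoint, so their tables have total $\ell_1$ sensitivity $m$. The leaf counts have total sensitivity $1$. Composing over the $K$ depths and the leaves gives privacy.

Draw the noise in advance for every possible node position. There are at most $M=2^{K+1}(4m+2)$ variables, independent of $D$. If $T$ is the largest of their absolute values, then $\mathbb ET\le(Km+1)(1+\log M)/\varepsilon$. Given the noise, the execution is a $\max\{1,T\}$-run. Theorem IV.1 bounds the expected disagreement by $\Gamma(1+\mathbb ET)/\theta+K2^K/\sqrt n$.

(2) Take $k=\lfloor1/\varepsilon\rfloor$. Let $\eta(D)$ be the probability that $f(B)\ne f_D(B)$ on input $D$. For $D\in\mathcal D_k$, we have $\|D-\bar D\|_1\le2k$ and $f_D(B)\ne f_{\bar D}(B)$. Group privacy gives
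$$1-\eta(D)\le e^2\eta(\bar D)+2ke^2\delta\le e^2\eta(\bar D)+0.15,$$
so $\eta(D)+\eta(\bar D)\ge1/10$. The map $D\mapsto\bar D$ is injective, preserves probabilities, and sends $\mathcal D_k$ outside itself. The expected disagreement is therefore at least $\mathbb P(\mathcal D_k)/20$. ∎

## V. Consequences

### A. Sample Size and Critical Depth

Fix $K$, $m\ge4K$ and $\lambda\le1/(10K)$, and consider rule sets with at most $m$ elements. For small $\alpha$, the sample size beyond which expected disagreement $\alpha$ is achievable for every distribution is
$$\Theta\big((\alpha\varepsilon)^{-2^{K+1}}\big).$$
With five rules, the exponent is $64$.

The depth may also grow with $n$. If $K\le(1-\gamma)\log_2\log_2n$ for a fixed $\gamma>0$, and $m$, $1/\lambda$ and $t$ are polylogarithmic in $n$, then $\Gamma t/\theta\to0$. With probability tending to one, any $t$ insertions or deletions then change a vanishing fraction of the predictions. If instead $K=\lceil\log_2\log_2n\rceil$, then $\theta\le\sqrt2$. On the distribution of Section IV-B, deleting two samples then changes half of the predictions with constant probability.

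### B. Feature Importance

The permutation importance of an attribute is the accuracy lost under $\mu$ when it is replaced by an independent copy. It is zero for the constant classifier $f_{\bar D}$.

For $D\in\mathcal D_k$, the importance of $r_1^1$ in $f_D$ is at least $1/8$. Indeed, $\mu(C_1)\ge1/4$ by Appendix C, and a sample of $C_1$ becomes misclassified with probability at least $1/2$. Accuracy is unchanged on $B$ and $Q$, and was already perfect on the other blocks.

Thresholding an estimate at $1/16$ and repeating the proof of Theorem IV.3(2) shows that any private estimate of this importance has expected error $\Omega(\min\{1,1/(\varepsilon\theta)\})$.

### C. Why the Captured Side Must Be Fixed

The Gini impurity does not distinguish the two sides of a split, whereas a list refines only one of them. If $\mathcal R$ is not closed under complement and the rule of lowest impurity is used as given, no sample size suffices, already for $K=2$ and $\lambda=1/10$.

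To see this, take disjoint rules $\rho,\rho'$ of mass $(n-2)/2$ each, with positive shares $3/4$ and $1/4$. The remaining block $P$ has mass $1$ for each label. A third rule $\rho''$ captures exactly the negatives of $\rho$ and the positives of $\rho'$, so it is uninformative at the root.

With probability $e^{-2}$, the block $P$ holds a single sample, which is positive. This sample raises $g$ by about $1/16$ if grouped with $\rho$, and by about $9/16$ if grouped with $\rho'$. With conditional probability tending to one, the list is then $(\rho',\rho'')$. If the sample is negative, the list is $(\rho,\rho'')$ by symmetry. These lists disagree on all of $\rho''$, and their datasets are at distance two. Group privacy forces a constant disagreement.

## VI. Discussion

We have determined, in $n$ and $\varepsilon$, how closely a private learner can track a greedy Gini list or tree. Each additional rule halves the exponent of $n$, whatever mechanism is used.

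Three limits should be noted. First, the results concern agreement, and the two classifiers in Theorem IV.2 have nearly the same accuracy.

Second, the hard distribution depends on $n$, as is usual for minimax bounds. For fixed $\mu$, every set of nonzero mass has mass $\Omega(n)$. For fixed $t$ and large $n$, only one near-tie then enters the argument of Appendix B, and the failure probability is $O(n^{-1/2})$. The slow rate comes from rules that differ at many intermediate scales, so it is compatible with the agreement observed in [1].

Finally, our bounds differ by a factor $(Km/\lambda)^{O(K)}$. Whether $m$ can be replaced by a power of $\log m$ remains open. Such a bound would be a step towards threshold splits on continuous attributes.

## Appendix A. Standard Results

**Privacy [4].** Adding Laplace noise of scale $\Delta/\varepsilon$ to a vector of $\ell_1$ sensitivity $\Delta$ is $(\varepsilon,0)$-DP. Budgets add under adaptive composition, and post-processing preserves them. For datasets at distance $k$, an $(\varepsilon,\delta)$-DP algorithm satisfies the defining inequality with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$. This is group privacy.

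**Poisson variables.** Let $Z$ be Poisson with mean $s>0$. Bernstein's inequality gives
$$\mathbb P\big(|Z-s|>\sqrt{2sx}+x\big)\le2e^{-x}.$$
By Stirling's formula, $\mathbb P(Z=z)\le1/\sqrt s$ for all $z$. It also gives $\mathbb P(Z=z)=\Omega(1/\sqrt s)$ for integers $z$ with $|z-s|\le2\sqrt s$, when $s\ge16$.

## Appendix B. Proof of Stability (Theorem IV.1)

We write $x\lesssim y$ when $x\le(K/\lambda)^{O(1)}y$ with an absolute exponent. Take $\Gamma=(Km/\lambda)^{c_0K}$ for a large absolute constant $c_0$. We may assume $\theta\ge\Gamma t$, since the claim is otherwise empty. Then $\log n=2^{K+1}\log\theta\le\theta$, and every quantity below that is $\lesssim\sqrt{n\log n}$ is at most $\lambda n/100$.

Call $D$ *typical* if
$$|N(E)-\nu(E)|\le3\sqrt{n\log n}\quad\text{and}\quad N(E)\le2\nu(E)+2\log n$$
for every $E=V\times\{y\}$ such that $V$ is an intersection of at most $K+1$ rules. By Bernstein's inequality, $D$ is atypical with probability at most $4(m+1)^{K+1}/n$.

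### A. Comparing Two Runs

Fix a typical dataset, an exact run and a $t$-run, and descend both trees together. At step $j$, the runs have regions $V_j$ and $V_j'$ at the same position, with $V_1=V_1'=X$. If both split, with rules $r_j$ and $r_j'$, set
$$E_j=V_j\cap(r_j\triangle r_j'),\qquad s_j=\nu(E_j).$$
Write $E_{<j}=E_1\cup\dots\cup E_{j-1}$. By induction, $V_j\triangle V_j'\subseteq E_{<j}$.

Stop the descent at step $j$ in the first of the following cases that applies. Cases marked F are *failures*.

- **S1.** $\nu(V_j\times\{y\})<\lambda n/4$ for some label $y$.
- **F1.** The node is splittable and some rule is admissible in only one run.
- **F2.** Only one run splits.
- **F3.** Neither run splits, and their labels differ.
- **S2.** Neither run splits, and their labels agree.
- **F4.** Both runs split, and $s_j>\theta_j$.

If none applies, continue into both children. Every branch stops by step $K+1$. Define
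$$u_0=t,\qquad u_j=\theta+s_1+\dots+s_j\quad(j\ge1).$$
When step $j$ is reached, $s_i\le\theta_i$ for all $i<j$, so $u_{j-1}\le j\theta_{j-1}\lesssim\sqrt n$. A count read by the $t$-run at step $j$ differs from the corresponding true count in $V_j$ by at most
$$t+N(E_{<j})\le t+\sum_{i<j}(2s_i+8\log n)\lesssim u_{j-1}.\tag{1}$$

In case S1, each of $V_j$ and $V_j'$ contains at most $\lambda n/3$ samples of label $y$. Every leaf of either run contains at least $\lambda n-2t$ samples, by admissibility or, for the root, by typicality. Hence all leaves at or below this position are labelled $1-y$ in both runs.

So in cases S1 and S2, the classifiers agree on $V_j\cap V_j'$. There are at most $2^K$ stopping regions $V_j$, and they partition $X$. If no branch fails, the disagreement has mass at most $2^KK\sqrt n$, as required. It remains to bound the probability of a failure.

A *record* specifies a failing step $J$, the branch leading to it, the rules $r_i,r_i'$ for $i<J$, the case that applies, and the at most two rules involved in that case. There are $(2m)^{O(K)}$ records. Fix one that is realized on some typical dataset. Its regions, sets $E_i$ and numbers $s_i,u_i$ are now deterministic. In cases F1–F3 we set $s_J=n$, so that $s_J\ge\theta_J$ in every case.

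Let $\mathcal W$ be the event that $D$ is typical and some pair of runs realizes this record. It suffices to prove
$$\mathbb P(\mathcal W)\le(K/\lambda)^{O(K)}\,t/\theta.\tag{2}$$

### B. The Steps Before the Failure

Work on $\mathcal W$ and let $i<J$. Neither S1 nor F1 applied at step $i$. Thus the true, perturbed and expected tables of $r_i$ and $r_i'$ all lie in $\mathcal K$. The exact run weakly prefers $r_i$, and the $t$-run weakly prefers $r_i'$. By (1) and Lemma III.1,
$$|\psi(\tau(V_i,r_i))-\psi(\tau(V_i,r_i'))|\lesssim u_{i-1}.\tag{3}$$

This condition involves all the samples in $V_i$. We replace it by one that involves only $E_i$. The two tables differ by $(h_1,h_0,-h_1,-h_0)$, where
$$h_y=N_y\big(V_i\cap(r_i\setminus r_i')\big)-N_y\big(V_i\cap(r_i'\setminus r_i)\big).$$
Let $\bar\tau=\mathbb E\,\tau(V_i,r_i)$, the unconditional expectation, and define
$$\ell_i=(\partial_a\psi-\partial_c\psi)(\bar\tau)\,h_1+(\partial_b\psi-\partial_d\psi)(\bar\tau)\,h_0.$$
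Both coefficients are deterministic, and have absolute value $\gtrsim1$ by Lemma III.1.

Since $s_i\le\sqrt n$, both true tables are at distance $\lesssim\sqrt{n\log n}$ from $\bar\tau$. By the bound on second derivatives, $\ell_i$ differs from the score difference in (3) by
$$\lesssim N(E_i)\sqrt{(\log n)/n}\lesssim\theta_i\sqrt{(\log n)/n}.$$
For $i<K$, we have $\theta_i\le n^{1/4}$, so this error is $\lesssim1\le u_{i-1}$. For $i=K$, it is $\lesssim\sqrt{\log n}\le\theta\le u_{K-1}$, because $K\ge2$.

Consequently, for some $L=(K/\lambda)^{O(1)}$, the event $\mathcal W$ implies
$$\mathcal A_i=\{|\ell_i|\le Lu_{i-1}\}\qquad\text{for every }i<J.$$
The event $\mathcal A_i$ depends only on the samples in $E_i$.

### C. The Failing Step

We find a deterministic set $F$, disjoint from $E_{<J}$, with two properties. Its mass is $\gtrsim s_J$. Once the samples outside $F$ are fixed, $\mathcal W$ confines $N(F)$ to an interval of length $\lesssim u_{J-1}$. We use throughout that $\nu(E_{<J})\le K\theta_{J-1}\le K\sqrt n$.

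*Case F1.* By (1), some side $Y$ of the rule within $V_J$ satisfies $|N(Y)-\lambda n|\lesssim u_{J-1}$. Include the choice of side in the record, which at most doubles the number of records. Typicality gives $\nu(Y)\ge\lambda n/2$. Take $F=Y\setminus E_{<J}$.

*Case F2.* Some rule $r$, admissible in both runs, has a positive score in one and a nonpositive score in the other. Its tables lie in $\mathcal K$, so $|\psi(\tau(V_J,r))|\lesssim u_{J-1}$. Take $F=((V_J\cap r)\setminus E_{<J})\times\{y\}$, with the label $y$ of larger mass. Then $\nu(F)\ge\lambda n/8$. While the table stays in $\mathcal K$, the score is monotone in $N(F)$, with slope $\gtrsim1$ in absolute value. By convexity, the values of $N(F)$ for which it stays in $\mathcal K$ form an interval. This gives the confinement.

*Case F3.* By (1), $|N_1(V_J)-N_0(V_J)|\lesssim u_{J-1}$. Take $F=(V_J\setminus E_{<J})\times\{1\}$. Its mass is at least $\lambda n/8$, since S1 did not apply.

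*Case F4.* Inequality (3) also holds for $i=J$. Moreover $s_J>\theta_{J-1}^2\ge2\nu(E_{<J})$. Divide $E_J\setminus E_{<J}$ into four cells, according to the label and to which of the two rules captures the sample. Let $F$ be the heaviest cell, so that $\nu(F)\ge s_J/8$. By Lemma III.1, increasing $N(F)$ raises one of the two scores and lowers the other, each at rate $\gtrsim1$, while both tables stay in $\mathcal K$. The confinement follows as in case F2.

Now set
$$p_i=\min\{1,\ u_{i-1}/\sqrt{u_i}\}.$$
The events $\mathcal A_1,\dots,\mathcal A_{J-1}$ are determined by the samples outside $F$. Each value of $N(F)$ has probability at most $\nu(F)^{-1/2}$, and we have $u_{J-1}\ge1$ and $u_J\lesssim s_J$. Therefore
$$\mathbb P(\mathcal W)\lesssim p_J\,\mathbb P(\mathcal A_1\cap\dots\cap\mathcal A_{J-1}).\tag{4}$$

### D. Multiplying the Probabilities

For $2\le i<J$, we claim that
$$\mathbb P(\mathcal A_i\mid\text{samples in }E_{<i})\lesssim p_i.\tag{5}$$
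If $s_i<2u_{i-1}$, then $u_i\le3u_{i-1}\le u_{i-1}^2$, so $p_i=1$ and there is nothing to prove. Otherwise, $E_i\setminus E_{<i}$ has mass at least $s_i/2$. One of its four cells then has mass at least $s_i/8\ge u_i/12$. Condition on all samples outside this cell. The variable $\ell_i$ becomes an affine function of the cell's count, with slope $\gtrsim1$ in absolute value, and the bound on Poisson probabilities gives (5).

The same argument gives (5) for $i=1<J$ when $s_1\ge\theta$, since then $u_1\le2s_1$.

Let $i_0=1$ if $s_1\ge\theta$, and $i_0=2$ otherwise. In the second case $J\ge2$, because $s_J\ge\theta_J$. By (4) and (5),
$$\mathbb P(\mathcal W)\le(K/\lambda)^{O(K)}\prod_{i=i_0}^Jp_i.$$
Since $\min\{1,x\}\le x^\gamma$ for $0<\gamma\le1$,
$$\prod_{i=i_0}^Jp_i\le\prod_{i=i_0}^J\Big(\frac{u_{i-1}}{\sqrt{u_i}}\Big)^{2^{i_0-i}}=\frac{u_{i_0-1}}{u_J^{\,2^{i_0-J-1}}}.$$
Recall that $u_J\ge\theta^{2^J}$. For $i_0=1$, the right-hand side is at most $t/\theta$. For $i_0=2$, it is at most $2\theta/\theta^2\le2t/\theta$. This proves (2). Summing over the records and adding the probability of an atypical dataset proves the theorem. ∎

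## Appendix C. Proof of Instability (Theorem IV.2)

We choose $A$ large, and then $n_0$ large in terms of $A$.

### A. Sizes of the Blocks

Downward induction on $j$, using $n\ge A^2K^4$ and $j(j+2)\le(j+1)^2$, gives
$$A^2j^2\le S_j\le A^2(j+1)^2\theta_j.$$
It follows that $A^2\le S_1\le\dots\le S_K$ and $\sqrt{S_1}\le2A\theta$. The pockets and $Q$ have total mass at most $(2K+2)S_K\le n/(4K)$. The cores $C_2,\dots,C_K$ have total mass at most $(K-1)n/(4K)$. Hence $\nu(C_1)\ge n/4$, and the distribution is well defined.

Write $\beta_y=N_y(B)$, $q_y=N_y(Q)$ and $Z_\sigma=N(P_1^\sigma)$. Let $\mathcal E$ be the event that:

- **(a)** $|N(C_j)-\nu(C_j)|\le n/(32K^2)$ for all $j$;
- **(b)** $|N(P_j^\sigma)-S_j|\le S_{j-1}/8$ for $2\le j<K$ and both $\sigma$;
- **(c)** $|q_1-3S_K|$ and $|q_0-S_K|$ are at most $S_{K-1}/16$;
- **(d)** $\beta_0,\beta_1\in[n/5,n/3]$ and $0<\beta_0-\beta_1\le S_K$.

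By symmetry, $\mathbb P(\beta_0>\beta_1)\ge1/2-1/\sqrt n$. We have $S_j/S_{j-1}^2=1/(A^2(j-1)^2)$, so Chebyshev's inequality bounds the total failure probability of the other conditions by $O(K^4/n+A^{-2})$. Thus $\mathbb P(\mathcal E)\ge1/3$. The event $\mathcal E$ is independent of $(Z_0,Z_1)$.

In the next two subsections, assume that $\mathcal E$ holds and that $Z_0\ne Z_1$ both lie in $[S_1/2,2S_1]$. Let $\sigma$ be the index of the larger one. Each pocket at level $j$ then holds between $S_j/2$ and $2S_j$ samples. We show that the algorithm selects $r_1^\sigma,\dots,r_K^\sigma$ in this order.

### B. The First $K-1$ Rules

Let $j\le K$, and suppose that $r_1^\sigma,\dots,r_{j-1}^\sigma$ have been selected. The remaining blocks are $B$, $Q$, the pocket $P_{j-1}^{1-\sigma}$, and the cores and pockets of index at least $j$.

Both $r_j^0$ and $r_j^1$ are admissible, since they capture at least $N(C_K)\ge n/(10K)$ samples and leave all of $B$. Every attribute except $r_K^1$ captures only positives. The attribute $r_K^1$ has a positive share above $0.99$ on its captured side. Its other side has at least $n/5$ negatives among at most $2n$ samples. So no negated attribute has a positive score.

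Within a fixed region, Lemma III.1 shows that the score increases with the number of positives captured and decreases with the number of negatives captured. Each attribute captures at most $6S_K$ positives outside its core. Moreover,
$$N(C_i)-N(C_{i+1})\ge n/(16K^2)>6S_K\quad\text{and}\quad N(C_K)>6S_K.$$
Every attribute of index other than $j$ therefore captures fewer remaining positives than $r_j^0$, which captures no negatives. The winner is $r_j^0$ or $r_j^1$.

For $j<K$, both rules capture only positives, so the larger count wins. For $j=1$, this is $r_1^\sigma$ by definition. For $2\le j<K$, the lead of $r_j^\sigma$ is
$$N(P_{j-1}^{1-\sigma})+N(P_j^\sigma)-N(P_j^{1-\sigma})\ge S_{j-1}/2-S_{j-1}/4>0.$$

### C. The Last Rule and the Default Label

Let $z=N(P_{K-1}^{1-\sigma})\ge S_{K-1}/2$. Both candidates have positive scores, so the one with smaller $I$ wins. We have
$$I(r_K^0)=g(\beta_1+q_1+\sigma z,\ \beta_0+q_0),$$
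$$I(r_K^1)=g(N(C_K)+q_1+\sigma z,\ q_0)+g(\beta_1+(1-\sigma)z,\ \beta_0).$$
Apply $g(a,b)=\frac{a+b}4-\frac{(a-b)^2}{4(a+b)}$ to the two terms containing $B$, and $g(a,b)=b-\frac{b^2}{a+b}$ to the other. Each subtracted fraction is $O(KS_K^2/n)=O(A^2K)$. Hence
$$I(r_K^0)-I(r_K^1)=\frac{(2\sigma-1)z+q_1-3q_0}{4}+O(A^2K).$$
By (c), $|q_1-3q_0|\le S_{K-1}/4$. The first term therefore has the sign of $2\sigma-1$ and absolute value at least
$$S_{K-1}/16=A^{3/2}(K-1)n^{1/4}/16.$$
This exceeds the error term when $n_0$ is large, so $r_K^\sigma$ wins.

Every captured node is pure or has depth $K$. It is not split even in the tree model, and it receives the label $1$.

If $\sigma=1$, the default leaf contains only $B$ and receives the label $0$, by (d). The classifier is $r_1^1\vee\dots\vee r_K^1$.

If $\sigma=0$, the default leaf contains $B\cup Q$. Since $q_1-q_0>S_K\ge\beta_0-\beta_1$, it receives the label $1$. The classifier is identically $1$.

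### D. Triggering the Chain

Let $\mathcal D_k$ be the event that $\mathcal E$ holds, both $Z_0$ and $Z_1$ are within $2\sqrt{S_1}$ of $S_1$, and $1\le Z_1-Z_0\le k$. There are $\Omega(\sqrt{S_1}\min\{k,\sqrt{S_1}\})$ such pairs of values, each of probability $\Omega(1/S_1)$. By independence and $\sqrt{S_1}\le2A\theta$,
$$\mathbb P(\mathcal D_k)\ge c\min\{1,k/\theta\}.$$

On $\mathcal D_k$ we have $\sigma=1$, which proves the first claim. Exchanging $Z_0$ and $Z_1$ preserves $\mathcal E$ and gives $\sigma=0$, which proves the second. Deleting $Z_1-Z_0+1\le k+1$ samples from $P_1^1$ also preserves $\mathcal E$, keeps both counts in $[S_1/2,2S_1]$, and gives $\sigma=0$. This proves the third. ∎
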